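# ON THE COMPLEXITY OF EDGE ELIMINATION FOR THE TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** From every symmetric traveling salesman instance with $n\ge5$ cities one can delete $\lceil n/7\rceil$ edges, in polynomial time, so that an optimal tour survives. Unless $P=NP$, there is no $\varepsilon>0$ for which a deterministic polynomial-time algorithm can always delete $n^{1+\varepsilon}$ edges in this way. This holds even if the triangle inequality is satisfied and the optimal tour is unique.

**Key words.** traveling salesman problem, edge elimination, preprocessing, NP-hard

**1. Introduction.** An instance of the symmetric traveling salesman problem (TSP) gives a nonnegative integer length to each of the $\binom n2$ edges between $n$ cities, and asks for a shortest tour. A tour uses only $n$ edges, so it is natural to begin by discarding edges that cannot be needed. Rules for doing this were given in [8], [6], [2], and they work well on geometric data. For uniformly random points in a square, the rule of [6] leaves $O(n)$ edges on average [15].

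Much less is known about the worst case. Papadimitriou and Steiglitz [12, Theorem 4] showed that it is NP-hard to decide whether a *specified* edge lies in no optimal tour. An elimination procedure, however, chooses its own edges and may pass over the difficult ones. This leads to a question that does not seem to have been considered: *how many edges can a polynomial-time algorithm be sure to discard?*

The closest negative result is due to Jansen and Pieterse [7]. Unless $NP\subseteq coNP/poly$, the Hamiltonian circuit problem cannot be compressed to $O(n^{2-\varepsilon})$ bits. Their bound covers every kind of preprocessing, but it is compatible with always deleting 99 percent of the edges. The opposite task, approximating the set of edges common to all optimal tours, is shown to be intractable in [9].

We determine the exponent of the answer. In §2 we show that $\lceil n/7\rceil$ edges can always be discarded. In §4 we show that, unless $P=NP$, no deterministic polynomial-time algorithm can always discard $n^{1+\varepsilon}$. Thus there are instances on which such an algorithm must keep all but a vanishing fraction of the edges, although only $n$ of them lie in the optimal tour.

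The difficulty in the negative result is that nearly *every* pair of cities must be a possible edge of the optimal tour. In the usual reductions most pairs are obviously useless. In §3 we construct a network in which a small number of switches can force almost any prescribed pair into the tour.

Several ingredients are borrowed. Reinserting cities by solving an assignment problem is familiar from exponential neighborhoods [5]. Our network combines the zero-cost circuits of Noon and Bean [11] with a form of ejection chain [4]. We use the exclusive-or gadget of [3], and we use weights to single out the lexicographically largest satisfying assignment, as in [10]. The idea of recovering a witness from an algorithm that merely excludes values comes from the theory of membership comparable sets, especially Sivakumar [13].

**2. Safe sets of linear size.** Throughout, $n\ge5$ and $c$ denotes the length function.

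DEFINITION. A set $D$ of edges is *safe* for $c$ if some optimal tour contains no edge of $D$.

When the optimal tour is unique, $D$ is safe exactly when each of its edges lies in no optimal tour, which is the property studied in [12]. Uniqueness is easily arranged. Number the edges $e_1,\dots,e_E$ and replace $c(e_i)$ by $2^{E+1}c(e_i)+2^i$. All tours then have different lengths, and the shortest is optimal for the original instance. We call this *perturbing* $c$.

THEOREM 1. *A safe set of $\lceil n/7\rceil$ edges can be found in polynomial time for every instance.*

*Proof.* Perturb $c$, and let $T$ be the unique optimal tour. Given any set $D$ of $d<n/7$ edges, we find an edge outside $D$ that is not in $T$. Starting from the empty set and repeating this step proves the theorem.

For a city $v$ and an edge $xy$ not containing $v$, let
$$\Delta(v,xy)=c(vx)+c(vy)-c(xy)$$
be the cost of inserting $v$ into $xy$. Let $U$ be the set of cities that lie on no edge of $D$, so that $|U|\ge n-2d>5d$. For $v\in U$, let $e_v$ minimize $\Delta(v,\cdot)$ among the edges outside $D$ that do not contain $v$.

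Join each $v\in U$ to those endpoints of $e_v$ that lie in $U$. Every subgraph of the resulting graph has at most twice as many edges as vertices, so the graph can be 5-colored greedily. We therefore obtain $Z\subseteq U$ with $|Z|=d+1$ such that no $e_v$ with $v\in Z$ has an endpoint in $Z$.

An *allotment* $a$ gives one city $v\in Z$ its own edge $e_v$, and maps the other $d$ cities of $Z$ bijectively onto $D$. Its cost is $\sum_{v\in Z}\Delta(v,a(v))$. Find a cheapest allotment $a$, which is an assignment problem, and let $v_0$ be the city that receives its own edge. We claim that $e_{v_0}\notin T$.

Suppose otherwise. Let $p(v)$ be the edge joining the two neighbors of $v$ in $T$. Since $n\ge5$, the map $p$ is injective. As long as $p(v_i)\in D$, let $v_{i+1}$ be the city with $a(v_{i+1})=p(v_i)$. This successor map is injective and never yields $v_0$. Hence the sequence has no repetitions, and it stops at some $v_t$ with $p(v_t)\notin D$.

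For $i<t$ both neighbors of $v_i$ lie outside $U$, so no two of $v_0,\dots,v_t$ are adjacent in $T$. Remove these cities from $T$, closing each gap with $p(v_i)$. The edge $e_{v_0}$ remains. Now insert each $v_i$ into $a(v_i)$. This gives a tour $T'$ that avoids $e_{v_0}$, and
$$c(T')-c(T)=\sum_{i=0}^t\Delta(v_i,a(v_i))-\sum_{i=0}^t\Delta(v_i,p(v_i)).$$
Because $p(v_t)\notin D$, the last sum does not increase when $p(v_t)$ is replaced by $e_{v_t}$. Giving $p(v_i)$ to $v_i$ for $i<t$, and $e_{v_t}$ to $v_t$, turns $a$ into another allotment. The minimality of $a$ therefore gives $c(T')\le c(T)$, which contradicts the uniqueness of $T$. □

**3. A network that selects an edge.** Fix an integer $k\ge2$ and put $C=5\cdot2^{k+2}$. Let $B$ be a large integer and let $G=B^k$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $k$.

DEFINITION. For $g=1,\dots,G$, *ring* $g$ is a circuit through the cities
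$$(g,0),\ (g,0)',\ (g,1),\ (g,1)',\ \dots,\ (g,2CB),\ (g,2CB)'.$$
The cities $(g,s)$ and $(g,s)'$ are *mates*, and $\bar u$ denotes the mate of $u$. An edge between mates is *weak*, and the other edges of the ring are *strong*. A tour passes ring $g$ *in state* $s$ if it uses every edge of the ring except $(g,s)(g,s)'$. These two cities are then the *ends* of the ring. Each end has one tour edge leaving the ring, and the other cities of the ring have none.

The number of ring cities is $m=\Theta(B^{k+1})$. We call $L(g)=(g,0)$ and $R(g)=(g,0)'$ the left and right *ports*, and we call the cities $(g,s)$ with $s\ge1$ *handles*. There are three further cities $z_0,z_1,z_2$, and three further kinds of edges.

* The *chain edges* are $z_2L(1)$, the edges $R(g)L(g+1)$, and $R(G)z_0$.
* For $1\le i\le CB$, a *link* joins the handle $(g,2i-1)$ to $R(Bg+i-1)$, and a link joins $(g,2i)$ to $L(Bg+i+1)$, whenever these ports exist. For a handle $h$, let $\lambda(h)$ be the corresponding number $Bg+i\mp1$, even when it exceeds $G$.
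* Every other pair of cities in different rings is a *long edge*.

A ring $g$ is *small* if $2\le g\le(C+2)B$. A *socket* is a set of cities of one of two kinds.

(a) For a modulus $q\le B$, a residue $\rho$, and a position in the ring, it consists of the cities in that position in all rings $g\equiv\rho\pmod q$ with $2\le g\le G-1$.

(b) It is one of $\{z_1\}$, $\{z_2\}$, or $\{R(g-1)\}$ or $\{L(g+1)\}$ with $g$ small.

A *connector* is a pair of sockets. There are $O(B^6)$ connectors.

DEFINITION. Let $Q$ be a set of connectors. For each connector in $Q$ add two cities, its *tips*. Join the tips to each other, and join each tip to all cities of its own socket. Add also the edge $z_0z_1$. A *route* for $Q$ is a Hamiltonian circuit of the resulting graph that contains $z_0z_1$ and the edge between the tips of each connector. A *best* route is chosen by the following criteria, in order of priority:

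(i) maximize twice the number of strong edges plus the number of weak edges;

(ii) minimize the number of edges $L(g)R(g)$;

(iii) minimize the number of long edges;

(iv) maximize the number of links.

The *roots* of a city $u$ in ring $g$ are $g$ and, if $u$ is a handle with $\lambda(u)\le G$, also $\lambda(u)$. A pair $uv$ of ring cities is *selectable* if the roots of $u$ and of $v$, listed together, lie between $2$ and $G-1$ and differ pairwise by at least 3.

Each port meets at most $C$ links, so each ring is a root of $O(B)$ cities. The two roots of a single city always differ by at least 3. Hence *all but $O(mB)$ pairs of ring cities are selectable.*

THEOREM 2. *Let $B$ be sufficiently large. For every selectable pair $uv$ there is a set $Q(u,v)$ of connectors such that a route for $Q(u,v)$ exists and every best route contains $uv$. The set can be computed in time $O(B^{\kappa_0})$, where $\kappa_0$ does not depend on $k$.*

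*Proof.* We first choose some *planned* rings, each with a *prescribed* state. The roots of $u$ and $v$ are planned. The rings containing $u$ and $v$ are prescribed the states in which $u$ and $v$ are ends. A root $\lambda(u)$ or $\lambda(v)$ is prescribed state 1.

Let $\gamma$ be a planned ring that is not small. Exactly $C$ integers $g$ satisfy $1\le\gamma-Bg\le CB$, and all of them lie between $2$ and $\gamma/B$. Each such ring has a handle linked to $R(\gamma-1)$ and a handle linked to $L(\gamma+1)$. Choose two of these rings, differing by at least 3 from each other and from all rings planned so far. They become planned, and we call them the *left* and *right helpers* of $\gamma$. The left helper is prescribed the state in which its handle linked to $R(\gamma-1)$ is an end. The right helper is treated likewise with $L(\gamma+1)$. We call these *the* handles of the helpers.

Treat the helpers in the same way, until only small rings remain untreated. Ring numbers fall by a factor of at least $B$ at each step, so fewer than $2^{k+2}$ rings are ever planned. Each of them rules out at most five values of $g$, so the required choices are always available.

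Consider the integers $\gamma-1,\gamma,\gamma+1$ for all planned $\gamma$, together with $\lambda(u)$ and $\lambda(v)$ where these are defined. The product of their nonzero differences has $O(\log B)$ prime factors. So for large $B$ there is a prime $q\le B$ modulo which distinct integers in this list are incongruent. All congruences below are modulo $q$. Write $[w]$ for the socket of kind (a) with modulus $q$ that contains the city $w$.

The set $Q(u,v)$ consists of the following connectors.

1. For each small planned ring $\gamma$, the connector $(\{R(\gamma-1)\},\{L(\gamma+1)\})$.
2. For each other planned ring, the connector $([\bar h_1],[\bar h_2])$, where $h_1,h_2$ are the handles of its helpers.
3. If $u$ has one root, the connector $(\{z_1\},[\bar u])$. If $u$ has two roots, the connectors $(\{z_1\},[(\lambda(u),1)])$ and $([(\lambda(u),1)'],[\bar u])$.
4. The same for $v$, with $z_2$ in place of $z_1$.

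The bound on the running time is clear from this description.

There is an *intended* route. It goes from $z_0$ to $z_1$, through the ring $\lambda(u)$ if this is a root, and through the ring of $u$ from $\bar u$ to $u$. It takes the edge $uv$, which is long because the roots are separated. It continues symmetrically to $z_2$, and then follows the chain to $z_0$. On the chain it passes the unplanned rings in state 0 and bypasses every planned ring $\gamma$. A small $\gamma$ is bypassed by its connector. Any other $\gamma$ is bypassed by a link, the left helper, their connector, the right helper, and a second link. Thus every planned ring is passed once, in its prescribed state.

Now let $T$ be a best route. A route cannot contain all edges of a ring, and the intended route omits just one weak edge of each. By (i), $T$ passes every ring in some state. Call a ring *turned* if its state in $T$ is not 0. Criterion (ii) counts the turned rings.

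For each planned $\gamma$, a tip forces some ring congruent to $\gamma$ into the state prescribed for $\gamma$. The intended route turns only the planned rings whose prescribed state is nonzero. By (ii), each such $\gamma$ therefore has exactly one turned ring $\hat\gamma\equiv\gamma$, and no other rings are turned. The ring $\hat\gamma$ is in the prescribed state and receives all tips meant for $\gamma$. If the prescribed state of $\gamma$ is 0, then $\gamma$ contains $u$ or $v$, and we let $\hat\gamma$ be the ring that receives its one tip. In both cases we call $\hat\gamma$ the *representative* of $\gamma$.

By (iii), $T$ has at most one long edge. Call a city *loose* if it lies on a long edge of $T$. There are at most two loose cities.

Call an edge of $T$ *special* if it is a link or joins a tip to a ring city. A link of $T$ starts at a handle that is an end and carries no tip. It therefore starts in the representative of a helper, or in the representative of the ring of $u$ or $v$ when that city is a handle. Corresponding handles of congruent rings have congruent values of $\lambda$. The choice of $q$ now gives two facts about each planned $\gamma$.

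(A) The rings congruent to $\gamma\pm1$ are in state 0. Only one special edge can meet a right port of a ring congruent to $\gamma-1$. If $\gamma$ is small, it is the edge from a tip to $R(\gamma-1)$. Otherwise it is the link from the representative of the left helper of $\gamma$. The symmetric statement holds for left ports of rings congruent to $\gamma+1$.

(B) At most one special edge meets a port of a ring congruent to $\gamma$. It is the edge from a tip to $\hat\gamma$ if the prescribed state is 0. If $\gamma=\lambda(u)$ or $\lambda(v)$, it can be the link from the representative of the ring of $u$ or $v$, respectively.

Note that a port which is an end, and carries neither its chain edge nor a special edge, is loose.

We claim that $\hat\gamma=\gamma$ for all planned $\gamma$. Let $\gamma$ be the least counterexample. Its helpers, if it has any, represent themselves, and ring $\gamma$ is in state 0. On the left of $\gamma$, either the handle of the left helper is loose, or a special edge occupies $R(\gamma-1)$ and deprives $L(\gamma)$ of its chain edge. The same holds on the right. So each side yields a loose city, unless the edge in (B) meets the port of $\gamma$ on that side. There are two cases.

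* The prescribed state is nonzero. Then the two sides yield at least one loose city. Since $\hat\gamma$ is turned, $R(\hat\gamma-1)$ and $L(\hat\gamma+1)$ lack their chain edges. By (A) both are loose.
* The prescribed state is 0. Then the edge in (B) is at $\hat\gamma$, so the two sides yield two loose cities. That edge also displaces a chain edge of $\hat\gamma$. By (A), one of $R(\hat\gamma-1)$ and $L(\hat\gamma+1)$ is loose.

Both cases give three loose cities, which is impossible. The claim follows.

The city $u$ is now an end and carries no tip. If $u$ is not a port, it is loose: it has no chain edge, and its link, if there is one, leads to a port of the turned ring $\lambda(u)$. Suppose that $u$ is a port, say $u=R(\gamma)$. By (B) it carries no special edge. Either $u$ is loose, or it uses its chain edge to $L(\gamma+1)$. In the latter case $\gamma$ is not small, and the handle of its right helper is loose. The same alternatives hold for $v$.

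In particular $T$ has exactly one long edge, like the intended route. Only the handles of helpers can carry links in $T$, and in the intended route all of them do. By (iv), all of them carry links in $T$, so none is loose. Hence $u$ and $v$ are both loose, and the long edge of $T$ is $uv$. □

**4. The complexity of finding larger safe sets.** We now let a Boolean formula operate the connectors.

THEOREM 3. *Let $\varepsilon>0$. If $P\ne NP$, no deterministic polynomial-time algorithm finds a safe set of at least $n^{1+\varepsilon}$ edges in every instance with sufficiently many cities. This remains true for instances that satisfy the triangle inequality and have a unique optimal tour.*

Three lemmas are used in the proof. The first concerns the exclusive-or gadget of [3], which plays the part of the two-way subgraph in [12]. A *ladder* consists of paths $t_1t_2t_3t_4$ and $b_1b_2b_3b_4$, together with four rungs $t_ir_ib_i$. Edges to the rest of the graph may meet it only at $t_1,t_4$, its *top side*, and at $b_1,b_4$, its *bottom side*.

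LEMMA 1. *A Hamiltonian circuit of a graph properly containing a ladder traverses the ladder as a single path, either from $t_1$ to $t_4$ or from $b_1$ to $b_4$. Each of these paths exists and is unique.*

*Proof.* The vertices $r_i$ have degree 2, so all rungs are used, and each $t_i$ and $b_i$ has exactly one further edge. On top, the circuit uses either $t_1t_2$ and $t_3t_4$, or else $t_2t_3$ and outside edges at $t_1$ and $t_4$. The same holds on the bottom. Making the same choice on both closes a short circuit. The two mixed choices give the stated paths. □

Number the ordered pairs of ring cities by the *symbols* $0,\dots,m^2-1$. We use hash functions of the form introduced in [1],
$$H(y)=\big((\alpha y+\beta)\bmod p\big)\bmod m^2,$$
where $p$ is a prime and bit strings $y$ are read as integers.

LEMMA 2. *Let $S=2m^4+1$. Given $S$ distinct strings of the same length, at most $B$, one can find in time polynomial in $B$ a function $H$ that maps them onto the set of symbols. Its parameters have $O(\log B)$ bits.*

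*Proof.* The product of the differences of the strings has at most $BS^2$ prime factors. Hence the strings are distinct modulo one of the first $BS^2+1$ primes. Let $p$ be such a prime. Then $p\ge S$.

For uniformly random $\alpha,\beta$ modulo $p$, the values $H(y)$ are pairwise independent, and each takes any given symbol with probability at least $1/(2m^2)$. By Chebyshev's inequality, a given symbol is missed with probability at most $2m^2/S<1/m^2$. So some choice of $\alpha,\beta$ misses no symbol, and we can try all $p^2$ choices. □

LEMMA 3. *There is a constant $\kappa\ge1$, independent of $k$, with the following property. Let $\varphi$ be a formula of length at most $B$ in variables $x_1,\dots,x_N$, where $N\le B$. Let $j\le N$, and let $H$ be as in Lemma 2. In time polynomial in $B$ one can construct a TSP instance on the $m$ ring cities and $O(B^\kappa)$ others, which satisfies the triangle inequality and has a unique optimal tour. If $\varphi$ is satisfiable, $w$ is its lexicographically largest satisfying assignment, and $H(w_1\cdots w_j)$ names a selectable pair $uv$, then the optimal tour contains $uv$.*

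*Proof.* For an assignment $x$, let $Q_x=Q(u,v)$, where $uv$ is the pair named by $H(x_1\cdots x_j)$. If that pair is not selectable, use a fixed selectable pair instead. By Theorem 2 we can build a circuit of NAND gates that computes $\varphi(x)$ and, for each connector, a bit telling whether it belongs to $Q_x$. The size of the circuit is polynomial in $B$, with an exponent independent of $k$.

We describe the circuit by *constraints*. A constraint is a list of literals, exactly one of which must be true. For a gate with inputs $a,b$ and output $o$, take four new variables and the constraints
$$\{f_{00},f_{01},f_{10},f_{11}\},\quad\{f_{10},f_{11},\neg a\},\quad\{f_{01},f_{11},\neg b\},\quad\{f_{11},o\}.$$
Add a constraint with one literal, requiring $\varphi(x)$ to be true, and add $\{y,\neg y\}$ for every variable $y$. The solutions correspond bijectively to the satisfying assignments of $\varphi$.

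Make one *module* for each variable and one for each constraint. Arrange the modules in series from $z_0$ to $z_1$, with consecutive modules sharing a junction city. A module consists of parallel *branches* between its two junctions. A variable has a true branch and a false branch. A constraint has one branch for each of its literals. Each branch runs in series through sides of ladders, as follows.

* For each occurrence of a literal in a constraint there is a ladder. Its top side lies on the branch of the variable that makes the literal false. Its bottom side lies on the branch of the constraint belonging to that literal.
* For each connector there is a ladder. Its top side lies on the false branch of the variable giving that connector's bit. Its cities $b_1,b_4$ serve as the tips, and are joined to all cities of their sockets.

Add $z_2$, the rings, the chain edges, the links and the long edges. Every pair of cities not joined so far is *forbidden*.

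Consider a tour with no forbidden edge. By Lemma 1 it uses each branch entirely or not at all. Two branches of one module would close a short circuit. Since the inner junctions must be visited, the tour uses exactly one branch of every module.

By Lemma 1 again, a literal is true exactly when its branch in the constraint is used. So the tour determines a satisfying assignment $x$. The ladder of a connector is traversed between its tips exactly when the connector belongs to $Q_x$. Contract each such ladder to an edge, and contract the path through the modules to $z_0z_1$. This gives a bijection between the tours without forbidden edges that have assignment $x$ and the routes for $Q_x$. By Theorem 2, every satisfying assignment arises in this way.

Define six scores on the edges.

* $c_1$ is 1 on forbidden edges and 0 elsewhere.
* $c_2$ is $2^{N-i}$ on the first edge of the false branch of $x_i$, for each $i$, and 0 elsewhere.
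* $c_3$ is 0 on strong edges, 1 on weak edges and 2 elsewhere.
* $c_4$ is 1 on the edges $L(g)R(g)$ and 0 elsewhere.
* $c_5$ is 1 on long edges and 0 elsewhere.
* $c_6$ is 0 on links and 1 elsewhere.

Each score of a tour is less than $K=2^N+2n$. The lengths $c=\sum_{t=1}^6K^{6-t}c_t$ therefore order the tours lexicographically by their scores. If $\varphi$ is satisfiable, $c_1$ and $c_2$ force every optimal tour to have assignment $w$. The scores $c_3,\dots,c_6$ express criteria (i)–(iv), so the tour corresponds to a best route for $Q_w$. By Theorem 2 it contains $uv$.

Finally, perturb $c$ and then add the largest length to every length. The addition preserves the order of the tours. It also puts all lengths within a factor 2 of one another, so the triangle inequality holds. □

*Proof of Theorem 3.* Suppose that such an algorithm exists. Fix $k\ge2$ with $k\ge\kappa$ and $\varepsilon k>\kappa$. Given a formula $\varphi$, let $B$ be its length, increased if necessary to exceed a suitable constant.

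An instance from Lemma 3 has $m\le n=O(m)$ cities. Only $O(mB^\kappa)$ of its edges are not selectable pairs. Since $m=\Theta(B^{k+1})$, this is less than $n^{1+\varepsilon}$. Hence *every safe set returned by the algorithm contains a selectable pair.*

We decide $\varphi$ as follows. For $j=0,1,\dots,N$ we compute a list of fewer than $S$ strings of length $j$. The list will contain $w_1\cdots w_j$ if $\varphi$ is satisfiable. It begins with the empty string. To pass from $j-1$ to $j$, extend every string in both ways. Then repeat the following step while the list has at least $S$ members.

Choose $S$ members, and find by Lemma 2 a function $H$ mapping them onto the symbols. Construct the instance of Lemma 3 for $\varphi$, $j$ and $H$, and run the algorithm on it. Take a selectable pair in the safe set that it returns. Some member $y$ of the list has $H(y)$ naming that pair. Delete $y$.

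The deleted string cannot be $w_1\cdots w_j$, for then the pair would lie in the optimal tour by Lemma 3. So the list keeps the required property. There are at most $NS$ deletions, and each takes time polynomial in $B$. The formula is satisfiable exactly when a member of the final list satisfies it. Thus $P=NP$. □

The lengths in this proof are exponentially large. Under a stronger hypothesis, small lengths suffice.

THEOREM 4. *Let $\varepsilon>0$. If $NP\ne RP$, no deterministic polynomial-time algorithm finds a safe set of at least $n^{1+\varepsilon}$ edges in every instance with sufficiently many cities that satisfies the triangle inequality and has all lengths at most $n^5$.*

*Proof.* In Lemma 3, omit the score $c_2$ and the perturbation, and combine the five remaining scores with $K=2n+1$. The lengths are then $O(n^4)$. If $\varphi$ has exactly one satisfying assignment $w$, the conclusion of Lemma 3 holds for every optimal tour. The procedure of Theorem 3 therefore finds $w$ in polynomial time. Valiant and Vazirani [14] proved that a polynomial-time algorithm which finds the satisfying assignment of every uniquely satisfiable formula implies $NP=RP$. □

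Theorems 3 and 4 concern algorithms that never err and that preserve the optimum exactly. They make no claim about Euclidean instances, where the rules of [6], [2] have been so effective. For general instances, and for those satisfying the triangle inequality, Theorems 1 and 3 show that the best guarantee has exponent 1 unless $P=NP$. Whether a slightly superlinear number of edges, such as $n\log n$, can always be discarded is left open.
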